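# Which Boolean Rules Have Short Column Signatures?

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Hash signatures estimate the similarity of two columns of a 0/1 table, however low their support. We determine which other Boolean rules can be estimated in this way. The setting is that each column is summarized separately, in one pass, with shared randomness and with its entries arriving in arbitrary order. For every fixed rule that ignores all-zero rows, either polylog(n) bits per column suffice for constant accuracy on n rows, or Ω(n) bits are necessary. A test on the integer span of the row patterns that the rule ignores decides which case holds.

For rules that fail the test, we also measure the price of low support. Suppose that a 1/Δ fraction of the nonzero rows is relevant to the rule. For small error ε, large Δ, and n ≥ Δ/ε², every order-independent signature needs Ω(Δ/ε²) bits. Among such signatures, K-Min-Hashing is therefore optimal for all these rules to within a factor O(log n). We give a second classification for inputs in which entries may be repeated.

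## 1 Introduction

Association rules are usually mined by first discarding everything of low support. Cohen et al. [6] showed that this step can be avoided when the goal is to find pairs of similar columns. They replace each column by a short Min-Hash signature, and the accuracy of the resulting estimates does not depend on how sparse the columns are.

Their closing section considers more complex rules. The same signatures compare a column with the disjunction of two others. Conjunctions cause trouble when the target column is small, and general Boolean expressions are expected to incur a large overhead. This raises the question studied here: *which rules can be estimated from short column signatures of any kind, without a support requirement?*

Later work on set expressions provides a general upper bound and some particular lower bounds. Any expression can be estimated in space proportional to the ratio between the size of the union of its columns and the size of its result [2, 8, 10]. This ratio is unavoidable for intersection and difference [10], and Pagh, Stöckel, and Woodruff [13] showed that min-wise hashing is essentially optimal for intersections. For the symmetric difference, on the other hand, the ratio can be avoided [7]. We know of no earlier criterion that covers all expressions.

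We give such a criterion, for signatures computed in one pass over entries in arbitrary order. Figure 1 illustrates it, writing S for Jaccard similarity and C_i for the set of rows with a 1 in column c_i. The last two lines show how fine the boundary is. The exceptions to "c₂ is the disjoint union of c₃ and c₄" can be compared with a column using short signatures. The exceptions to "c₂ is the union of c₃ and c₄" cannot.

| Quantity | Row patterns ignored | Short signatures? | With repeated entries? |
|---|---|---|---|
| S(c₁, c₂ ∨ c₃) | 000 | yes | yes |
| S(c₁, c₂ ⊕ c₃) | 000, 011 | yes | no |
| S(c₁, c₂ ∧ c₃) | 000, 010, 001 | no | no |
| confidence of c₁ ⇒ c₂ | 00, 01 | no | no |
| S(c₁, [c₂ ≠ c₃ + c₄]) | 0000, 0110, 0101 | yes | no |
| S(c₁, [c₂ ≠ c₃ ∨ c₄]) | 0000, 0110, 0101, 0111 | no | no |

**Figure 1. Examples of the classification.** At small constant error, "yes" means polylog(n) bits per column and "no" means Ω(n) bits.

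## 2 Summary of Results

Consider t columns of a table with n ≥ 2 rows. Each row has a *pattern* in {0,1}^t. A *rule* is a function φ: {0,1}^t → {+1, 0, −1} that has φ(0) = 0 and takes both of the values ±1. A row is *relevant* if φ is nonzero on its pattern. Let n₊ and n₋ count the rows with value +1 and −1. When some row is relevant, the *value* of the rule is

$$V=\frac{n_+}{n_++n_-}.$$

For the similarity of two Boolean expressions, φ is +1 where both hold and −1 where exactly one holds. For the confidence of F ⇒ F′, it is +1 on F ∧ F′ and −1 on F ∧ ¬F′.

The *dilution* of the table is the number of rows with a nonzero pattern divided by the number of relevant rows. An upper bound Δ on the dilution is a form of support requirement, and Δ = n is no requirement at all.

A *scheme of length s* has, for each column i, an initial state in {0,1}^s and an update map T_{i,j}: {0,1}^s → {0,1}^s for each row j. The rows of C_i are presented once each, and presenting row j applies T_{i,j}. The final state is the signature of the column. An estimator then sees the t signatures. All of these objects may depend on a shared random string, which is not charged to s. This is the distributed-streams model of Gibbons and Tirthapura [11].

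The scheme is *(ε, Δ)-accurate* if it estimates V to within ±ε with probability at least 2/3, for every table of dilution at most Δ and every choice of the t presentation orders. It is *order-independent* if, for each random string, the signatures do not depend on these orders. Min-Hash and all linear sketches have this property. The scheme *tolerates repetitions* if it remains accurate when a row may be presented to a column several times, as happens in a web log.

**Definition 1** *Let P = φ⁻¹(0). Let Λ ⊆ ℤ^t be the set of integer combinations of P, and let Z be the set of coordinates in which some member of P has a 1. We call φ a* lattice rule *if φ(x) = φ(y) whenever x − y ∈ Λ. We call it a* union rule *if φ does not depend on the coordinates in Z.*

Every union rule is a lattice rule. For a lattice rule we have P = Λ ∩ {0,1}^t. Such sets P are called *balanced* in the study of constraint sparsification [3, 5].

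In Section 3 we give the upper bounds. Every rule has signatures of O(Δε⁻² log n) bits, and for lattice rules the factor Δ can be replaced by logarithmic factors. The construction adapts the sampling technique developed for streams with deletions [7, 9].

Section 4 contains the main contribution, which is that every other rule is hard. A rule that is not a lattice rule needs Ω(min{n, Δ/ε}) bits when ε < 1/4 and Δ ≥ 2. For order-independent schemes it needs Ω(Δ/ε²) bits, when ε is small, Δ is large, and n ≥ Δ/ε². In the same range, a scheme that tolerates repetitions needs Ω(Δ/ε²) bits unless φ is a union rule. The constants in these lower bounds depend only on φ.

Integer combinations appear in earlier lower bounds for streams *with deletions*, notably the reduction to linear sketches of Li, Nguyen, and Woodruff [12] and the linear-combination problem of Braverman et al. [4]. Our inputs contain no deletions, and no entry exceeds 1, so the combinations cannot actually be formed in a table. We instead run the scheme on illegal inputs and show that a short signature cannot notice. The bounds of [13] for intersection hold in a stronger communication model than ours. What is new here is that the bounds cover every rule for which they could hold.

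Section 5 gives consequences and open problems.

## 3 Signature Schemes

### 3.1 The K-Min-Hashing Scheme

The K-Min-Hash signature [6] of a column is the list of its first k rows under a shared random permutation. It is order-independent and tolerates repetitions. Its use for general expressions is well known [2, 8].

**Proposition 1** *For every rule, K-Min-Hashing is (ε, Δ)-accurate with O(Δε⁻² log n) bits. For a union rule, O(ε⁻² log n) bits suffice for all Δ.*

**Proof:** Consider the first k rows of C₁ ∪ … ∪ C_t. If one of them lies in C_i, it is among the first k rows of C_i. So the signatures reveal these rows together with their patterns. If the union has at most k rows, we obtain V exactly. Otherwise we have a uniform sample of the union. For a suitable k = O(Δ/ε²), Chebyshev's inequality shows that, with probability at least 2/3, the sample contains at least k/(2Δ) relevant rows and these estimate V to within ε.

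For a union rule, the relevant rows are exactly those with a 1 outside Z. Discarding the columns in Z makes the dilution 1. ∎

### 3.2 The Residue-Sampling Scheme

Define the *residue* of a row to be the image of its pattern in the group ℤ^t/Λ. For a lattice rule, the residue determines φ, and it is nonzero exactly for the relevant rows. For any set R of rows, the t counts |C_i ∩ R| determine the sum of the residues in R. We use such counts to isolate one relevant row.

**The Algorithm:**

1. For each level l = 1, …, ⌈log₂ n⌉ + 1, let R_l contain each row independently with probability 2^{−l}. Choose κ independent uniformly random 3-colorings of R_l.
2. For each column, store its number of 1s in each color class.
3. Say that a level *passes* if, in each of its colorings, exactly one class has a nonzero residue sum. Output the residue sum of the first level that passes, if there is one.

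**Lemma 1** *A level with no relevant row never passes, and a level with exactly one always passes. A level with two or more passes with probability at most (5/6)^κ.*

**Proof:** The first two claims are immediate. For the third, take two rows with nonzero residues a and b, and fix the colors of all other rows. The sum of a given class is σ, σ + a, σ + b, or σ + a + b, for some fixed σ, with probabilities 4/9, 2/9, 2/9, and 1/9. Whether or not σ = 0, the sum is nonzero with probability at least 4/9. The expected number of nonzero classes is thus at least 4/3. There are only three classes, so two or more are nonzero with probability at least 1/6. ∎

**Theorem 1** *For 0 < ε < 1/4, every lattice rule has an order-independent (ε, n)-accurate scheme of length O(ε⁻² log² n · log(ε⁻¹ log n)). The signatures do not depend on the rule or on t.*

**Proof:** Suppose there are ρ ≥ 1 relevant rows. At some level, μ = ρ2^{−l} lies in (1/4, 1/2]. That level contains exactly one relevant row with probability at least μ(1 − μ) ≥ 3/16.

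Consider an ideal sampler that returns the relevant row of the first level containing exactly one. By symmetry, its output is uniform among the relevant rows. Hence k = O(ε⁻²) independent ideal samplers estimate V to within ε with probability at least 4/5. By Lemma 1 and a union bound, a suitable κ = O(log(k log n)) makes k copies of the algorithm all agree with their ideal samplers with probability at least 9/10. Each column stores O(kκ log n) counters of O(log n) bits. ∎

In a table with m columns, the median of O(t log m) copies is accurate for all t-tuples of columns at once, with high probability. For lattice rules, the memory overhead is therefore only linear in the number of columns in the rule.

## 4 Lower Bounds

We write d(·,·) for total variation distance, and we use two standard facts.

**Lemma 2** *Let X₁, …, X_N be independent. Let Y be a function of them with at most 2^b values, and let G be a function of them with |G| ≤ 1. Then*

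$$\sum_{j,x}\Pr[X_j=x]\;d\big((Y\mid X_j=x),\,Y\big)^2\le b/2, \tag{1}$$

$$\sum_{j,x}\Pr[X_j=x]\;\big(E[G\mid X_j=x]-E[G]\big)^2\le 1. \tag{2}$$

The first follows from Pinsker's inequality and Σ_j I(X_j; Y) ≤ H(Y). The second is Bessel's inequality, since mean-zero functions of different X_j are orthogonal.

Suppose that φ is not a lattice rule. Then there are patterns u and v with φ(u) ≠ φ(v), and members p₁, …, p_e, q₁, …, q_f of P, not necessarily distinct, such that

$$u+q_1+\dots+q_f\;=\;v+p_1+\dots+p_e . \tag{3}$$

By exchanging u and v and negating φ if necessary, we may assume φ(u) = 1. If φ(v) = 0, we move v into the list of p's. Thus either φ(v) = −1 or v = 0. Put L = e + f, and fix a pattern w with φ(w) = −1. This notation is used in Sections 4.1 and 4.2.

### 4.1 Arbitrary Schemes

**Theorem 2** *If φ is not a lattice rule, 0 < ε < 1/4, and Δ ≥ 2, then every (ε, Δ)-accurate scheme has length Ω(min{n, Δ/ε}). In particular, Ω(n) bits are needed when the dilution is unrestricted.*

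Let z be the common value of the two sides of (3). The idea is to present one row z_i times to each column i. This illegal input can be read as the pattern u preceded by irrelevant patterns, or as the pattern v preceded by irrelevant patterns. We arrange the other rows so that, under either reading, the irrelevant patterns can be erased unnoticed. The two readings interleave the columns differently in time. This is harmless, because the columns do not interact.

Divide the input of column i into z_i consecutive *slots*. A *cut* is an integer vector h with 0 ≤ h ≤ z. It marks the point at which each column i has read its first h_i slots. Equation (3) gives two paths of cuts that start at 0:

- One has the *steps* (p₁ + … + p_{l−1}, p_l) for 1 ≤ l ≤ e, and ends at z − v.
- The other has the steps (q₁ + … + q_{l−1}, q_l) for 1 ≤ l ≤ f, and ends at z − u.

Here the step (h, p) leads from the cut h to the cut h + p.

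Let N and K be positive integers. Assign each of the rows 1, …, N independently to one of the L steps, or leave it empty, with all L + 1 choices equally likely. A row assigned to (h, p) has pattern p, and it is presented in slot h_i + 1 of each column i with p_i = 1. Next choose a row J uniformly from 1, …, N and make it empty.

For a cut h, *experiment h* also presents J in every slot after h, that is, in slots h_i + 1, …, z_i of each column i. Within each slot the rows, including J, appear in increasing order. After all the slots come K further rows with pattern w. The update maps are defined on all states, so the experiment makes sense even when J is repeated.

Fix the random string of the scheme, and let μ_h be the joint distribution of the t signatures in experiment h.

**Lemma 3** *For every step (h, p), we have d(μ_h, μ_{h+p}) ≤ √((L+1)ts/N).*

**Proof:** Call a row *free* if it is empty or is assigned to this step. Let Γ record which rows are free, and the assignments of all other rows. Consider first the run in which no J is chosen. Given Γ, the bits β_j indicating which free rows are assigned to this step are independent and uniform. Let Y be the tuple of states at the cut h + p, and put

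$$d_j(\Gamma)=d\big((Y\mid\Gamma,\beta_j=0),\,(Y\mid\Gamma,\beta_j=1)\big).$$

Since Y has ts bits, (1) gives Σ_{j free} d_j(Γ)² ≤ 2ts.

Now condition the two experiments on Γ and on J = j. Experiment h + p does not present j before the cut h + p. Its states at that cut are therefore distributed as Y given β_j = 0. Experiment h presents j before that cut exactly where j would appear if it were assigned to this step. Its states at the cut are distributed as Y given β_j = 1.

No row assigned to this step is presented after the cut. The remaining input is thus determined by Γ and j, and it is the same in both experiments. It follows that d(μ_h, μ_{h+p}) ≤ E[d_J(Γ)].

Given J = j, the variable Γ has its original distribution conditioned on j being free. That event has probability 2/(L + 1). Hence

$$E[d_J(\Gamma)^2]=\frac{L+1}{2N}\;E\sum_{j\text{ free}}d_j(\Gamma)^2\le\frac{(L+1)ts}{N},$$

and the Cauchy–Schwarz inequality completes the proof. ∎

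**Proof of Theorem 2:** Applying Lemma 3 along both paths gives

$$d(\mu_{z-u},\mu_{z-v})\le L\sqrt{(L+1)ts/N}$$

for every random string.

Experiment z − u is a legal input. In it, row J has pattern u, and the other rows up to N are irrelevant, so V = 1/(K + 1). Experiment z − v is also legal, and has V = 0. Both have dilution at most (N + K)/K.

Take K = min{⌊1/(4ε)⌋, ⌊n/2⌋} and N = min{n, ⌊ΔK⌋} − K. Then the table fits in n rows, its dilution is at most Δ, and 1/(K + 1) > 2ε. An accurate scheme must therefore distinguish the two experiments with advantage at least 1/3. We obtain

$$s\ge\frac{N}{9tL^2(L+1)},$$

and N = Ω(min{n, Δ/ε}). ∎

### 4.2 Order-Independent Schemes

We now obtain the right dependence on ε.

**Theorem 3** *If φ is not a lattice rule, there are ε₀, Δ₀ > 0 such that the following holds. For 0 < ε ≤ ε₀, Δ ≥ Δ₀, and n ≥ Δ/ε², every order-independent (ε, Δ)-accurate scheme has length Ω(Δ/ε²).*

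For the rest of Section 4, put

$$K=\lfloor(200\varepsilon)^{-2}\rfloor,\qquad N=\lfloor\Delta K/3\rfloor,\qquad \alpha=K/N.$$

We choose ε₀ and Δ₀ so that K ≥ 4000 and α is below a sufficiently small constant. It suffices to prove s = Ω(N). The first step turns accuracy into correlation with D = n₊ − n₋.

**Lemma 4** *Consider a random legal input with at most ΔK nonzero rows. Suppose that:*

- *D is a sum of independent mean-zero variables bounded by 1 in absolute value, and its variance lies in [K/2, 2K];*
- *n₊ + n₋ has mean at most 4K, and is below K with probability at most 2/K.*

*Given an (ε, Δ)-accurate scheme, there are O(1) copies of it with fixed random strings, and a ±1-valued function G of their signatures, such that E[GD] ≥ √K/8.*

**Proof:** Let σ² be the variance of D. Then E[D⁴] ≤ 3σ⁴ + σ² ≤ 4σ⁴, and Hölder's inequality gives E|D| ≥ σ/2 ≥ √K/3.

The dilution is at most Δ whenever n₊ + n₋ ≥ K. By taking the median of O(1) copies and fixing their random strings, we obtain an estimate that is within ε of V except with probability 10⁻³. Let G = 1 if this estimate is at least 1/2, and G = −1 otherwise.

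We have V − 1/2 = D/(2(n₊ + n₋)). So if the estimate is within ε and GD < 0, then |D| ≤ 2ε(n₊ + n₋). Bounding the exceptional event by Cauchy–Schwarz, we get

$$E[GD]\ge \sqrt K/3-16\varepsilon K-2\sqrt{2K/1000}\ge\sqrt K/8. \qquad ∎$$

We regard these copies as one deterministic scheme of length O(s).

**Proof of Theorem 3:** Let Q be the set consisting of 0 and the p's and q's of (3). Each of the rows 1, …, N is independently given a *phase*, early or late, with equal probability. An early row has a uniform pattern from Q. A late row has pattern u with probability 2α, pattern v with probability 2α, and otherwise a uniform pattern from Q. If v = 0, we add K further rows with pattern w. The hypotheses of Lemma 4 hold, the tail bound by Chebyshev's inequality. Fix the resulting scheme and the function G.

Let X_j be the pattern of row j, and define the average response to a pattern x by

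$$r(x)=\frac1N\sum_{j=1}^N\big(E[G\mid X_j=x]-E[G\mid X_j=0]\big).$$

We have E[GD] = Σ_j Cov(G, φ(X_j)). If v ≠ 0, this equals K(r(u) − r(v)). If v = 0, it equals α Σ_j (E[G | X_j = u] − E[G]), which by (2) is K(r(u) ± O(N^{−1/2})). In both cases,

$$r(u)-r(v)\ge\frac1{8\sqrt K}-O(N^{-1/2}). \tag{4}$$

We will use (3) to show that the two responses are much closer than this, unless s = Ω(N).

Choose J uniformly from 1, …, N. Let π record the phases of the rows other than J, and let Y be the tuple of signatures of the early rows other than J. For a tuple y of states and a nonnegative integer vector x, let y + x denote the result of applying T_{i,J} to the ith state x_i times, for each i. Powers of one map commute, so (y + x) + x′ = y + (x + x′).

Let Φ(y) be the expected value of G when, starting from the states y, we present the late rows other than J in increasing order with fresh random patterns, and then any added rows. The function Φ depends on J and π. Put

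$$R(x,y)=\Phi(y+x)-\Phi(y).$$

By order-independence, E[R(x, Y)] = r(x) for every x ∈ Q ∪ {u, v}. We need two further estimates.

*The responses are small in mean square.* Fix all the phases and the patterns of the early rows. For a late row j, the value of R(x, Y) at J = j is the difference between the conditional means of G given X_j = x and given X_j = 0. By (2), the sum of its squares over the late rows is O(1) for x ∈ Q, and O(1/α) for x ∈ {u, v}. The value at J = j does not depend on the phase of j, which is late with probability 1/2. Therefore

$$E[R(x,Y)^2]=O(1/N)\ \text{ for }x\in Q,\qquad E[R(x,Y)^2]=O(1/K)\ \text{ for }x\in\{u,v\}. \tag{5}$$

*Irrelevant patterns barely change the distribution of Y.* Fix all the phases, and apply (1) to the signatures of all the early rows. If an early row j has pattern x, then by order-independence these signatures equal Y + x at J = j. Averaging as before, for each p ∈ Q we get

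$$E_{J,\pi}\,d(Y+p,\,Y)=O(\sqrt{s/N}),$$

where the distance is conditional on J and π. Applying the same map to two variables cannot increase their distance, so d(Y + p + h, Y + h) ≤ d(Y + p, Y). The triangle inequality now gives a number η > 0, with η = O(√(s/N)), such that

$$d\big((J,\pi,Y+h),\,(J,\pi,Y)\big)\le\eta \tag{6}$$

for every sum h of at most L members of Q.

Write p̄ and q̄ for the sums of all the p's and of all the q's. By (3), Φ(Y + q̄ + u) = Φ(Y + p̄ + v). Telescoping yields the exact identity

$$R(u,Y+\bar q)-R(v,Y+\bar p)=\sum_{l=1}^{e}R\Big(p_l,\,Y+\sum_{i<l}p_i\Big)-\sum_{l=1}^{f}R\Big(q_l,\,Y+\sum_{i<l}q_i\Big). \tag{7}$$

The terms of (7) may be large on the rare occasions when the scheme notices that J is repeated. So we truncate before taking expectations. Let τ(a) be the point of [−B, B] nearest to a, for some B > 0. Then

$$|\tau(a)-\tau(a')|\le\min\{|a-a'|,2B\}\qquad\text{and}\qquad |a-\tau(a)|\le a^2/B.$$

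By (5) and (6), each term W on the right of (7) satisfies E[min{|W|, 2B}] ≤ O(N^{−1/2}) + 2Bη. Hence

$$\big|E\,\tau(R(u,Y+\bar q))-E\,\tau(R(v,Y+\bar p))\big|=O(N^{-1/2}+B\eta).$$

By (6), the first expectation is within 2Bη of E τ(R(u, Y)). By (5), this in turn is within O(1/(BK)) of r(u). The same holds for v. Taking B = (ηK)^{−1/2}, we obtain

$$|r(u)-r(v)|=O\big(N^{-1/2}+\sqrt{\eta/K}\big).$$

Together with (4), this gives 1/8 ≤ O(√α + √η). Since α is a sufficiently small constant, η = Ω(1), and so s = Ω(N). ∎

### 4.3 Repeated Entries

The counters of Section 3.2 fail when an entry can be presented twice. No scheme can repair this: with repetitions, only the rules that Min-Hashing already handles have short signatures. The proof embeds a two-party intersection problem, whose hardness is known [13]. We include a short direct argument.

**Theorem 4** *If φ is not a union rule, there are ε₀, Δ₀ > 0 such that the following holds. For 0 < ε ≤ ε₀, Δ ≥ Δ₀, and n ≥ Δ/ε², every (ε, Δ)-accurate scheme that tolerates repetitions has length Ω(Δ/ε²). Order-independence is not assumed.*

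**Proof:** There are a pattern x and some p ∈ P with φ(x ∨ p) ≠ φ(x). Otherwise, setting all the coordinates in Z to 1 would never change φ, and φ would be a union rule. Name the two patterns x and x ∨ p as u and v, in such a way that φ(u) = 1, negating φ if necessary.

For 1 ≤ j ≤ N, choose independently a uniform sign a_j and a bit b_j with mean 2α. The input has two stages:

1. Present either nothing or the entries of p for row j. The choice is made so that adding x would produce u if a_j = 1, and v if a_j = −1.
2. If b_j = 1, present the entries of x for row j.

If φ(v) = 0, we use two identical rows for each j, and in the second stage we also add a new row with pattern w whenever b_j = 1. In both cases D = Σ a_j b_j, and Lemma 4 applies.

Let Y be the tuple of states after the first stage, and let m_j = E[a_j | Y]. Pinsker's inequality gives E[Σ m_j²] ≤ 2 Σ I(a_j; Y) = O(s). The function G depends only on Y and b, and b is independent of a. Hence

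$$\frac{\sqrt{\alpha N}}8\le E[GD]=2\alpha\,E\Big[G\sum_j a_j\Big]+E\sum_j m_j\,E[G\,(b_j-2\alpha)\mid Y].$$

The first term is at most 2α√N. By Bessel's inequality, Σ_j E[G(b_j − 2α) | Y]² ≤ 2α, so by Cauchy–Schwarz the second term is O(√(αs)). For small α this forces s = Ω(N). ∎

## 5 Extensions and Further Work

We first return to the rules proposed in [6], which compare one column with an expression in other columns. Let F be a nonconstant Boolean function with F(0) = 0. Call F *balanced* if it vanishes on every 0/1 vector in the integer span of its zeros.

**Corollary 1** *Fix 0 < ε < 1/4, and place no bound on the dilution. In the model of Section 2, S(c₀, F(c₁, …, c_t)) can be estimated to within ε with polylog(n) bits per column if F is balanced. Otherwise it needs Ω(n) bits. The only balanced monotone functions are the disjunctions.*

**Proof:** Here P = {0} × F⁻¹(0). If F is balanced, the residue of a row determines both c₀ and F, so Theorem 1 applies. Otherwise some relevant pattern (0, x) lies in Λ, and Theorem 2 applies.

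If F is monotone, the span of its zeros is generated by the unit vectors on which F vanishes. Thus F is balanced exactly when it is the disjunction of the remaining variables. ∎

The same criterion settles the problem of estimating the size of a set expression [8, 10].

**Corollary 2** *In the same model, the number n_F of rows satisfying F can be estimated to any fixed relative error with polylog(n) bits per column if F is balanced. Otherwise, even deciding whether n_F = 0 needs Ω(n) bits.*

**Proof:** For the lower bound, use (3) with P = F⁻¹(0), F(u) = 1, and v = 0. Omit the K added rows from the experiments of Section 4.1. The two legal experiments then have n_F = 1 and n_F = 0, and Lemma 3 applies unchanged.

For the upper bound, reserve n extra rows and let the estimator build the signature of a column c₀ occupying K of them. The rule that is +1 on c₀ and −1 on F ∧ ¬c₀ is a lattice rule, with value K/(K + n_F). Estimate this value for every power of two K ≤ n, using medians so that all the estimates are accurate together. If n_F = 0, all the values equal 1. Otherwise one of them lies in [1/3, 1/2]. For small ε, any estimate in [1/4, 3/5] then determines n_F to within a factor 1 ± O(ε). ∎

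This lower bound cannot always be obtained by dividing the columns between two communicating parties. A Boolean encoding of the predicate CYC₃* of [3] provides an example. Index nine columns by the cells of a 3 × 3 grid. Let the zeros of F be the three horizontal lines and two of the vertical lines, with the coordinates of one horizontal line complemented so that F(0) = 0.

The missing vertical line is the sum of the horizontal lines minus the other two vertical lines. The coefficients sum to 1, so this relation survives complementation, and F is not balanced. However, no line is covered by two others. Hence, for zeros p, q, and p′, the vector p − q + p′ is Boolean only when q ∈ {p, p′}. For any division of the columns into two groups, the zeros therefore form a disjoint union of complete bipartite graphs. Two parties can then decide whether n_F = 0 by an equality test on the component labels of their rows, using O(1) bits and shared randomness.

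Several questions remain. For schemes that are not order-independent and need not tolerate repetitions, a factor 1/ε separates Theorem 2 from Proposition 1, in addition to the logarithm. Theorem 2 also relies on the freedom to present different columns in different orders. We have not proved it for schemes that work only for one common row order, for several passes, or for algorithms that update the columns jointly. Finally, our bounds concern the length of signatures, and leave open the time needed to find the tuples of columns on which a lattice rule has high value.
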